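# Some conditional Gaussian correlation inequalities for arbitrary covariance matrices and any number of symmetric convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian correlation inequality (GCI) can fail after conditioning on a symmetric convex event $C$. We show that the loss has a bound which does not depend on the number of sets. For a standard Gaussian vector $Z$ in $\mathbb R^d$ and any symmetric convex sets, the conditional GCI holds up to the factor $e^{-\tau}$ with $\tau=d-E(|Z|^2\mid Z\in C)$, and the coefficient of $\tau$ is optimal. For every even log-concave density the correlation inequality holds up to the factor $e^{-d}$. The same method extends the Gaussian conjugate Rogers–Shephard inequality from two to $m$ centered convex sets, with the optimal dilation for every $m$. A further conditional inequality involves only probabilities and absolute exponents. For multivariate gamma distributions with an integer degree of freedom we obtain product-type bounds without any condition on the correlation matrix.

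## 1. Introduction

Let $Z$ be an $N_d(0,I)$-vector and write $P(A)$ for $P\{Z\in A\}$. For symmetric convex sets $A_1,\dots,A_m$ the GCI, proved by Royen [12], states that

$$P\Big(\bigcap_{i=1}^m A_i\Big)\ge\prod_{i=1}^m P(A_i).\tag{1.1}$$

Taking preimages under $\Sigma^{1/2}$, this covers every covariance matrix $\Sigma$. Other proofs, and the extension to centered convex sets, are found in [3], [7] and [10].

In [13] Royen studied improvements of (1.1) for rectangles. One of them is the conditional GCI

$$P\Big(\bigcap_{i=1}^m A_i\;\Big|\;C\Big)\ge\prod_{i=1}^m P(A_i\mid C).\tag{1.2}$$

It holds for symmetric rectangles if the distribution function (cdf) of the absolute components is multivariate totally positive of order 2 (MTP$_2$). It is false in general: [13] contains a trivariate counterexample with $m=2$. This raises the question of what remains of (1.2) for an arbitrary covariance matrix.

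For two sets an answer follows from the inequality

$$P(K_1\cap K_2)\,P(K_1+K_2)\ge P(K_1)P(K_2).\tag{1.3}$$

It was conjectured by Tehranchi [14] for symmetric convex sets and proved by Milman, Nakamura and Tsuji [8] for centered ones (see [1] for earlier special cases). By iteration, (1.3) gives (1.2) with the factor $(P(C)/P(2C))^{m-1}$ on the right. Unless $C=\mathbb R^d$, this factor tends to zero exponentially in $m$.

We show that the losses do not accumulate in this way. In section 4 the inequality (1.3) is extended to $m\ge2$ centered convex sets by

$$P\Big(\bigcap_{i=1}^m K_i\Big)\;P\Big(\frac{K_1+\dots+K_m}{m-1}\Big)^{m-1}\ge\prod_{i=1}^m P(K_i).\tag{1.4}$$

For symmetric convex sets $C,A_1,\dots,A_m$ with $P(C)>0$ we prove there the two inequalities

$$P\Big(\bigcap_{i=1}^m A_i\;\Big|\;C\Big)\ge e^{-\tau}\prod_{i=1}^m P(A_i\mid C),\qquad \tau=d-E(|Z|^2\mid Z\in C),\tag{1.5}$$

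$$P\Big(\bigcap_{i=1}^m A_i\;\Big|\;C\Big)\ge P(C)^7\prod_{i=1}^m P(A_i\mid C)^2.\tag{1.6}$$

The number $\tau$ is the total variance removed by the conditioning. It depends only on $C$, and $C=\mathbb R^d$ gives (1.1). A version of (1.5) with $\tau\le d$ holds for every even log-concave density. The exponents in (1.6) depend neither on $m$ nor on $d$.

The examples in section 5 show that the divisor $m-1$ in (1.4) and the coefficient of $\tau$ in (1.5) are optimal among constants valid in all dimensions. They also show that the exponent 2 in (1.6) cannot be replaced by 1, whatever fixed power of $P(C)$ is allowed. Section 6 contains the consequences for multivariate gamma distributions.

The functional set-up, with a function on $(\mathbb R^d)^m$ integrated over the diagonal, is taken from [8]. Theorem 1.10 there reduces inequalities of this kind to Gaussian functions, which leaves a matrix problem in each case. The main new step here is the trace inequality of lemma 2, valid for any number of matrices. We apply it directly in a minimum principle, in the spirit of Borell's proof of the Ehrhard inequality [2]. Centering by exponential tilts was used in a related context by Mulgund [9]. The matrix function $H(I+H)^{-1}$ also occurs in Courtade's martingale proof of the GCI [3]. Our proofs use Prékopa's theorem that marginals of log-concave functions are log-concave [11], but neither (1.1) nor (1.3).

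A set $K$ is called symmetric if $K=-K$, and centered if $P(K)>0$ and $E(Z\mid Z\in K)=0$. Boundaries of convex sets are null sets, so closures can be taken freely. For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite. A prime denotes transposition and $\|\cdot\|$ is the spectral norm. For $H\ge0$ we put

$$\varphi(H)=H(I+H)^{-1}=I-(I+H)^{-1},$$

which is increasing in this order.

## 2. Some formulas for tilted Gaussian integrals

Let $V$ be a convex $C^\infty$-function on $\mathbb R^D$ whose derivatives of each order $\ge2$ are bounded. For a $(D\times d)$-matrix $M$ of any rank and $x\in\mathbb R^D$ we define

$$u(M,x)=-\log E\,e^{-V(x+MZ)},$$

$$v(M,x)=\max_{y\in\mathbb R^d}\Big(-\log E\,e^{\,y'Z-V(x+MZ)}\Big)=\max_{y\in\mathbb R^d}\Big(u(M,x+My)-\tfrac12|y|^2\Big).\tag{2.1}$$

The two expressions agree by a shift of $Z$. We call $v$ the *transform* of $V$. Since $V$ has an affine minorant, these expectations can be differentiated under the integral sign.

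As a function of $y$, the expression $\log E\,e^{y'Z-V(x+MZ)}$ is the logarithmic Laplace transform of a measure with an everywhere positive density. It has a positive definite Hessian and tends to infinity with $|y|$. Hence the maximum in (2.1) is attained at a single point, and $v$ is smooth in $(M,x)$ by the implicit function theorem. By Prékopa's theorem $u$ is convex in $x$. Therefore $v$, a maximum of convex functions, is convex in $x$ too. Moreover,

$$v\ge u,\qquad v(0,x)=V(x).\tag{2.2}$$

Two estimates for large $x$ are needed. If $V$ has the Lipschitz constant $L$, then Jensen's inequality gives $u(M,x+My)\le V(x)+L\|M\|(|y|+E|Z|)$, so that

$$v(M,x)\le V(x)+L\|M\|\,E|Z|+\tfrac12L^2\|M\|^2.\tag{2.3}$$

If instead $V(x)=V^*(x)+\varepsilon|x|^2$, where $\varepsilon>0$ and $V^*$ has the Lipschitz constant $L$, then for all $\|M\|\le1$

$$v(M,x)-V^*(x)\ge-\log E\exp\big(L|Z|-\varepsilon(|x|-|Z|)_+^2\big)\longrightarrow\infty\qquad(|x|\to\infty).\tag{2.4}$$

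The purpose of the maximization in (2.1) is that no gradient term appears in the following formula.

**Lemma 1.** Let $H=M'\,\nabla_x^2v(M,x)\,M$. Then for every symmetric $(d\times d)$-matrix $S$

$$\frac{d}{dt}\,v\big(M(I-tS),x\big)\Big|_{t=0}=-\operatorname{tr}\big(S\varphi(H)\big).\tag{2.5}$$

**Proof.** Put $\psi(y)=e^{-V(x+My)}$ and $g(y)=-\log E\psi(y+Z)$. Then $I-\nabla^2g$ is positive definite, and

$$v(M,x+Mz)=\max_y\big(g(y)-\tfrac12|y-z|^2\big).$$

The maximizer $y(z)$ satisfies $y-\nabla g(y)=z$, and the gradient of the left side with respect to $z$ is $y(z)-z$. With $y_0=y(0)$, a further differentiation gives $I+H=(I-\nabla^2g(y_0))^{-1}$. Thus

$$\nabla g(y_0)=y_0,\qquad\nabla^2g(y_0)=\varphi(H).$$

For the derivative in (2.5) the maximizer can be held fixed. So we have to differentiate $-\log E\psi((I-tS)(y_0+Z))$. By Gaussian integration by parts the result is

$$e^{g(y_0)}E\big(\nabla\psi(y_0+Z)'S(y_0+Z)\big)=-\nabla g(y_0)'Sy_0+\nabla g(y_0)'S\nabla g(y_0)-\operatorname{tr}\big(S\nabla^2g(y_0)\big).$$

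The first two terms cancel. □

## 3. A trace inequality and a minimum principle

For $m\ge2$ we treat two sets of parameters together:

- (I) $\ \kappa=1,\quad\eta=1,\quad\omega=m-1$;
- (II) $\ \kappa>1,\quad\eta=4\kappa/(\kappa-1),\quad\omega=\kappa m+\eta$, with $m$ so large that $\kappa m>\eta$.

In both cases let

$$\beta=\kappa m-\eta>0,\qquad\theta=\kappa(\beta\omega)^{-1/2}.\tag{3.1}$$

In case (I) this means $\beta=m-1$ and $\theta=1/(m-1)$.

**Lemma 2.** Let the parameters be as in (I) or (II). Suppose that the positive semi-definite $(d\times d)$-matrices $H,H_0,H_1,\dots,H_m$ satisfy

$$\beta\theta^2\Big(\sum_{i=1}^m z_i\Big)'H\Big(\sum_{i=1}^m z_i\Big)\le\kappa\sum_{i=1}^m z_i'H_iz_i\quad\text{for all }z_1,\dots,z_m\in\mathbb R^d,\tag{3.2}$$

$$H_0+\beta\theta^2m^2H\le\kappa\sum_{i=1}^m H_i.\tag{3.3}$$

Then

$$\operatorname{tr}\Big((I+H)^2\Big(\kappa\sum_{i=1}^m\varphi(H_i)-\varphi(H_0)-\beta\varphi(H)\Big)\Big)\ge0.\tag{3.4}$$

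**Proof.** Sums over $i$ run from 1 to $m$. Adding $\delta I$ to $H_1,\dots,H_m$ preserves the assumptions, so by continuity we may suppose that these matrices are non-singular. Note that $\beta\theta^2=\kappa^2/\omega$.

For a given $y$ put $z_i=H_i^{-1}Hy$, $z=\sum z_i$ and $s=\sum z_i'H_iz_i=y'Hz$. By the Cauchy–Schwarz inequality and (3.2),

$$s^2\le(y'Hy)(z'Hz)\le(y'Hy)\,\omega s/\kappa.$$

Hence $\kappa s\le\omega\,y'Hy$ for all $y$, which means

$$B_0:=\omega H-\kappa\sum HH_i^{-1}H\ge0.$$

Now define

$$D_i=H_i-H,\qquad B_i=D_iH_i^{-1}D_i=H_i-2H+HH_i^{-1}H\ge0,$$

$$B=B_0+\kappa\sum B_i=\kappa\sum H_i+(\omega-2\kappa m)H.\tag{3.5}$$

From (3.3) we get $B-H_0\ge\omega^{-1}(\omega-\kappa m)^2H\ge0$. Besides, $H_i\le2H+B_i\le2H+B/\kappa$. With $N=I+2H+B/\kappa$ it follows that

$$\varphi(H_0)\le\varphi(B),\qquad N^{-1}\le(I+H_i)^{-1}\le I.\tag{3.6}$$

Let $G=I+H$. Since $G=(I+H_i)-D_i$, we have

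$$G\big(\varphi(H_i)-\varphi(H)\big)G=G-G(I+H_i)^{-1}G=D_i-D_i(I+H_i)^{-1}D_i.$$

By (3.5), $\kappa\sum D_i=B_0+\kappa\sum B_i+(\kappa m-\omega)H$. Using also $H_i^{-1}-(I+H_i)^{-1}=H_i^{-1}(I+H_i)^{-1}$ and $G\varphi(H)G=H+H^2$, we obtain the identity

$$G\Big(\kappa\sum\varphi(H_i)-\beta\varphi(H)\Big)G=\eta H^2+(\eta+\kappa m-\omega)H+B_0+\kappa\sum D_iH_i^{-1}(I+H_i)^{-1}D_i.\tag{3.7}$$

Write $D_i=(d_{jk})$ in an orthonormal eigenbasis of $H_i$ with the eigenvalues $\lambda_j$. Then

$$\operatorname{tr}\big(D_iH_i^{-1}(I+H_i)^{-1}D_i\big)-\operatorname{tr}\big(B_i(I+H_i)^{-1}\big)=\frac12\sum_{j,k}d_{jk}^2\Big(\frac1{\lambda_j}-\frac1{\lambda_k}\Big)\Big(\frac1{1+\lambda_j}-\frac1{1+\lambda_k}\Big)\ge0.$$

Together with (3.6), this shows that the last two terms in (3.7) have a total trace of at least $\operatorname{tr}(BN^{-1})$. Therefore the left side of (3.4) is at least

$$\operatorname{tr}\Big(\eta H^2+(\eta+\kappa m-\omega)H+BN^{-1}-(I+H)^2\varphi(B)\Big).\tag{3.8}$$

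We compute this trace in an orthonormal eigenbasis of $B$. Let $e$ be a basis vector with the eigenvalue $b\ge0$, and put $h=e'He\ge0$. Then

$$e'N^{-1}e\ge(e'Ne)^{-1}=(1+2h+b/\kappa)^{-1},\qquad e'H^2e\ge h^2,$$

and $e'H^2e$ occurs in (3.8) with the coefficient $\eta-b/(1+b)>0$. So the contribution of $e$ is at least

$$q(h,b)=\eta h^2+(\eta+\kappa m-\omega)h+\frac b{1+2h+b/\kappa}-\frac{(1+h)^2b}{1+b}.\tag{3.9}$$

In case (I)

$$q(h,b)=\frac{(1+h)^2}{1+b}-\frac{1+2h}{1+2h+b}\ge0.$$

For case (II) the inequality $q\ge0$ is verified in the appendix. □

**Theorem 1.** Let the parameters be as in (I) or (II). Let $V_1,\dots,V_m,W$ on $\mathbb R^d$ and $V_0$ on $(\mathbb R^d)^m$ be convex Lipschitz functions with

$$V_0(x_1,\dots,x_m)+\beta\,W\Big(\theta\sum_{i=1}^m x_i\Big)\le\kappa\sum_{i=1}^m V_i(x_i)\quad\text{for all }x_1,\dots,x_m.\tag{3.10}$$

Let $f_1,\dots,f_m$ be measurable functions with $0\le f_i\le e^{-V_i}$, $Ef_i(Z)>0$ and $E(Zf_i(Z))=0$. Then

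$$E\,e^{-V_0(Z,\dots,Z)}\;\big(E\,e^{-W(Z)}\big)^\beta\ge\prod_{i=1}^m\big(Ef_i(Z)\big)^\kappa.\tag{3.11}$$

**Proof.** Fix $\varepsilon>0$. Convolution with a smooth probability density of small compact support gives smooth convex Lipschitz functions $V_i^*$ and $W^*$. Their derivatives of each positive order are bounded, and they differ from $V_i$ and $W$ by at most $\varepsilon$.

Let $v_0$ and $w$ be the transforms of $V_0^*$ and $W^*$. For $i\ge1$ let $v_i$ be the transform of $V_i^*+\varepsilon|\cdot|^2$. With the $(md\times d)$-matrix $J$ given by $Jz=(z,\dots,z)$, consider

$$\Delta(T,x)=\kappa\sum_{i=1}^m v_i(T,x_i)-v_0(JT,x)-\beta\,w\Big(T,\theta\sum_{i=1}^m x_i\Big)+\varepsilon\operatorname{tr}(TT')$$

for $(d\times d)$-matrices $T$ with $\|T\|\le1$ and $x=(x_1,\dots,x_m)$. By (2.3), (2.4) and (3.10), $\Delta(T,x)\to\infty$ for $|x|\to\infty$, uniformly in $T$. So $\Delta$ attains its minimum at some point $(T,x)$. We claim that $T=0$ there.

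With the Hessians in the space variables taken at this point, put

$$H_i=T'(\nabla^2v_i)T\quad(i\ge1),\qquad H_0=T'J'(\nabla^2v_0)JT,\qquad H=T'(\nabla^2w)T.$$

These matrices are positive semi-definite. The second derivative of $\Delta$ with respect to $x$ in any direction $(Tz_1,\dots,Tz_m)$ is non-negative. As $v_0$ is convex, this implies (3.2). The choice $z_1=\dots=z_m$ gives (3.3).

Let $S=(I+H)^2$. For small $t>0$ we have $\|T(I-tS)\|\le1$, and lemmas 1 and 2 yield

$$\frac d{dt}\Delta\big(T(I-tS),x\big)\Big|_{t=0}\le-2\varepsilon\operatorname{tr}(TST').$$

For $T\ne0$ the right side is negative, which contradicts minimality. Hence $T=0$. From (2.2) and (3.10) we conclude

$$\Delta(I,0)\ge\inf_x\Delta(0,x)\ge-(\kappa m+1+\beta)\varepsilon.\tag{3.12}$$

Again by (2.2),

$$v_0(J,0)\ge-\log E\,e^{-V_0(JZ)}-\varepsilon,\qquad w(I,0)\ge-\log E\,e^{-W(Z)}-\varepsilon.$$

For $i\ge1$ let $c_i=1+E(|Z|^2f_i(Z))/Ef_i(Z)<\infty$. Jensen's inequality and $E(Zf_i(Z))=0$ give, for every $y$,

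$$E\,e^{\,y'Z-V_i^*(Z)-\varepsilon|Z|^2}\ge E\big(f_i(Z)\,e^{\,y'Z-\varepsilon-\varepsilon|Z|^2}\big)\ge e^{-\varepsilon c_i}\,Ef_i(Z).$$

Thus $v_i(I,0)\le-\log Ef_i(Z)+\varepsilon c_i$. We insert these bounds into (3.12) and let $\varepsilon\to0$. □

## 4. The correlation inequalities

**Theorem 2.** The inequality (1.4) holds for all $m\ge2$ and all centered convex sets $K_1,\dots,K_m\subseteq\mathbb R^d$. In particular, if all the $K_i$ are contained in a convex set $C$, then

$$P\Big(\bigcap_{i=1}^m K_i\Big)\,P\Big(\frac m{m-1}\,C\Big)^{m-1}\ge\prod_{i=1}^m P(K_i).\tag{4.1}$$

**Proof.** Let $K=(m-1)^{-1}\sum K_i$. Then

$$(m-1)\operatorname{dist}\Big(\frac{x_1+\dots+x_m}{m-1},K\Big)\le\sum_{i=1}^m\operatorname{dist}(x_i,K_i).$$

Therefore, for every $L>0$, theorem 1 applies in case (I) to

$$V_i=2L\operatorname{dist}(\cdot,K_i),\quad V_0(x)=L\sum_{i=1}^m\operatorname{dist}(x_i,K_i),\quad W=L\operatorname{dist}(\cdot,K),\quad f_i=1_{K_i}.$$

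For $L\to\infty$ we obtain (1.4). The inclusion $\sum K_i\subseteq mC$ gives (4.1). □

For the next two theorems we need a second consequence of theorem 1. Let $f=e^{-U}$ be even and log-concave with $Ef(Z)>0$. After a change on a null set, $U$ is lower semicontinuous, and it is bounded below by $U(0)$. The convex Lipschitz functions

$$U_L(x)=\inf_y\big(U(y)+L|x-y|\big)$$

then increase to $U$ for $L\to\infty$. For symmetric convex sets $A_i$ and $\lambda=m\theta$ put

$$V_i=U_L+L\operatorname{dist}(\cdot,A_i),\qquad f_i=f\,1_{A_i},\qquad W(z)=U_L(z/\lambda),$$

$$V_0(x)=\sum_{i=1}^m\Big(\frac\eta mU_L(x_i)+\kappa L\operatorname{dist}(x_i,A_i)\Big).$$

Condition (3.10) follows from the convexity of $U_L$ and from $\eta+\beta=\kappa m$. The $f_i$ are even, so $E(Zf_i(Z))=0$. With $L\to\infty$ we get, in both cases (I) and (II),

$$E\big(f(Z)^\eta\,1_{\cap A_i}(Z)\big)\;\big(Ef(Z/\lambda)\big)^\beta\ge\prod_{i=1}^m\big(E(f(Z)1_{A_i}(Z))\big)^\kappa.\tag{4.2}$$

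(If some $Ef_i(Z)$ vanishes, (4.2) is trivial.)

**Theorem 3.** Let $X$ have a density on $\mathbb R^d$ proportional to $f(x)\exp(-\frac12x'Qx)$, where $f$ is even and log-concave and $Q\ge0$. Then for any number of symmetric convex sets $A_1,\dots,A_m$

$$P\Big\{X\in\bigcap_{i=1}^m A_i\Big\}\ge e^{-\tau}\prod_{i=1}^m P\{X\in A_i\},\qquad\tau=d-E(X'QX).\tag{4.3}$$

**Remarks.** For $f=1$ and $Q=I$ we have $\tau=0$, and (4.3) is the GCI. For $f=1_C$ and $Q=I$ it is (1.5). With $Q=0$ we find that every even log-concave density satisfies the correlation inequality up to the factor $e^{-d}$, for any number of symmetric convex sets.

**Proof.** First let $Q=I$. A substitution gives

$$\ell(\lambda):=\log Ef(Z/\lambda)=d\log\lambda+\log\int f(x)\,e^{-\lambda^2|x|^2/2}\,dx-\tfrac d2\log2\pi,$$

and therefore

$$\frac{d\ell}{d\lambda}(1)=d-E|X|^2=\tau.\tag{4.4}$$

Dividing (4.2) in case (I) by $(Ef(Z))^m$, we obtain (4.3) with $\tau$ replaced by

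$$(m-1)\Big(\ell\Big(1+\frac1{m-1}\Big)-\ell(1)\Big).$$

Adding further sets $A_i=\mathbb R^d$ increases $m$ without changing the intersection or the product. For $m\to\infty$ the last expression tends to $\tau$ by (4.4).

A non-singular $Q$ is reduced to $I$ by a linear transformation. For a singular $Q$ we apply the result to $Q+\varepsilon I$ and let $\varepsilon\to0$. This is justified because a log-concave density has finite second moments. □

**Theorem 4.** Let $C,A_1,\dots,A_m\subseteq\mathbb R^d$ be symmetric convex sets with $P(C)>0$. Then for every $\kappa>1$

$$P\Big(C\cap\bigcap_{i=1}^m A_i\Big)\ge P(C)^{4\kappa/(\kappa-1)}\prod_{i=1}^m P(A_i\mid C)^\kappa.\tag{4.5}$$

Equivalently,

$$\sqrt{-\log P\Big(C\cap\bigcap_{i=1}^m A_i\Big)}\;\le\;\sqrt{-\sum_{i=1}^m\log P(A_i\mid C)}\;+\;2\sqrt{-\log P(C)}.\tag{4.6}$$

**Remarks.** The value $\kappa=2$ gives (1.6). For $C=\mathbb R^d$ the inequality (4.6) is again the GCI. Theorem 4 stays informative where $\tau$ is large. For example, a ball $C$ with $P(C)=\frac12$ has $\tau$ of order $\sqrt d$.

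**Proof.** We use (4.2) in case (II) with $f=1_C$, after adding sufficiently many sets $A_i=\mathbb R^d$. Here

$$\lambda=\big(1-\eta^2/(\kappa m)^2\big)^{-1/2}=1+O(m^{-2}).$$

Since $P(\lambda C)\le\lambda^dP(C)$ and $\kappa m=\eta+\beta$, it follows that

$$P\Big(C\cap\bigcap_{i=1}^m A_i\Big)\ge\lambda^{-d\beta}\,P(C)^\eta\prod_{i=1}^m P(A_i\mid C)^\kappa.$$

As more sets $\mathbb R^d$ are added, $\beta=O(m)$ and $\lambda^{-d\beta}\to1$. This proves (4.5). The equivalence with (4.6) follows from

$$\inf_{\kappa>1}\Big(\kappa s+\frac{4\kappa}{\kappa-1}\,c\Big)=(\sqrt s+2\sqrt c)^2,\qquad s,c\ge0.\qquad\square$$

## 5. Some examples concerning the constants

The first example concerns theorems 2 and 3. Let $O_d=\{x:\sum|x_j|\le1\}$, with the volume $|O_d|=2^d/d!$. For $d=mk$ we divide the coordinates into $m$ blocks $I_i$ of size $k$ and put

$$C=\varepsilon O_d,\qquad A_i=\{x:|x_j|\le\varepsilon\delta\text{ for all }j\in I_i\}.$$

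For $\varepsilon\to0$ the conditional distribution of $Z/\varepsilon$ becomes uniform on $O_d$. Letting $\delta\to0$ afterwards, we find

$$\frac{P(\bigcap A_i\mid C)}{\prod P(A_i\mid C)}\longrightarrow\rho_{m,k}=\frac{|O_d|^{m-1}}{|O_{d-k}|^m}=\frac{((d-k)!)^m}{(d!)^{m-1}}.\tag{5.1}$$

Suppose that, for a fixed $m$, the inequality (4.1) held in all dimensions with $\lambda C$ in place of $\frac m{m-1}C$. With $K_i=C\cap A_i$ we would get $\rho_{m,k}\ge\lambda^{-(m-1)d}$. By Stirling's formula,

$$\rho_{m,k}^{\,1/((m-1)d)}\to\frac{m-1}m\qquad(k\to\infty).$$

Hence $\lambda\ge m/(m-1)$. So the dilation in (4.1), and with it the divisor $m-1$ in (1.4), is optimal for every $m$.

For $k=1$ we have $\rho_{d,1}=d!/d^d\sim\sqrt{2\pi d}\,e^{-d}$, whereas $\tau\le d$. Thus $e^{-\tau}$ in (1.5) cannot be replaced by $e^{-c\tau}$ with a constant $c<1$. The same holds for the factor $e^{-d}$ for even log-concave densities. The number $d!/d^d$ is the sharp constant in Meyer's inequality [6] between the volume of a convex body and its coordinate sections, where $O_d$ is extremal too.

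The second example concerns theorem 4. Suppose that (4.5) holds for all $d$, $m$ and all symmetric convex sets with some fixed exponents $\eta$ for $P(C)$ and $\kappa$ for the product. With the same blocks as before, let

$$Y_i=(2k)^{-1/2}\sum_{j\in I_i}(Z_j^2-1),\qquad C=\Big\{\sum_{i=1}^m Y_i\le-mt\Big\},\qquad A_i=\{Y_i\le-ct\},$$

where $1<c<m$ and $t>0$. For large $k$ these sets are a ball and $m$ cylinders.

Let $k\to\infty$, so that $(Y_1,\dots,Y_m)$ becomes standard Gaussian, and then let $t\to\infty$. For each event, $-2t^{-2}\log P$ tends to the squared distance of the corresponding polyhedron (with $t=1$) from the origin. For $C$, $C\cap\bigcap A_i$ and $C\cap A_i$ these squared distances are

$$m,\qquad mc^2,\qquad c^2+\frac{(m-c)^2}{m-1}=m+\frac m{m-1}(c-1)^2.$$

With $m\to\infty$ we obtain $c^2\le\eta+\kappa(c-1)^2$ for all $c>1$. This forces

$$\kappa>1\quad\text{and}\quad\eta\ge\frac\kappa{\kappa-1}.\tag{5.2}$$

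So the exponent of $P(C)$ in (4.5) is optimal up to the factor 4. We have not decided whether the coefficient 2 in (4.6) can be lowered to 1.

## 6. Some consequences for multivariate gamma distributions

Let $R$ be any $(n\times n)$-correlation matrix, possibly singular, and let $2\alpha\in\mathbb N$. With independent $N_n(0,I)$-vectors $Z_l$, the variables

$$X_j=\frac12\sum_{l=1}^{2\alpha}(R^{1/2}Z_l)_j^2,\qquad j=1,\dots,n,$$

have the $\Gamma_n(\alpha,R)$-distribution of Krishnamoorthy and Parthasarathy [5]. We denote its cdf by $F$, the bivariate marginal cdfs by $F_{jk}$ and the univariate one by $G_\alpha$. Arguments are taken from $(0,\infty]^n$, and $\wedge$ is the componentwise minimum.

**Theorem 5.** Let $2\alpha\in\mathbb N$ and let $R$ be any correlation matrix.

(a) If $m\ge2$ and $x^{(1)},\dots,x^{(m)}\le b$ componentwise, then

$$F\big(x^{(1)}\wedge\dots\wedge x^{(m)}\big)\,F\Big(\big(\tfrac m{m-1}\big)^2b\Big)^{m-1}\ge\prod_{i=1}^m F\big(x^{(i)}\big),\tag{6.1}$$

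$$\frac{F(x^{(1)}\wedge\dots\wedge x^{(m)})}{F(b)}\ge e^{-\tau(b)}\prod_{i=1}^m\frac{F(x^{(i)})}{F(b)},\qquad\tau(b)=2\,\frac d{dt}\log F(tb)\Big|_{t=1}.\tag{6.2}$$

(b) For $n\ge2$ and every spanning tree on $\{1,\dots,n\}$ with the edge set $\mathcal T$ and the vertex degrees $m_j$,

$$F(x_1,\dots,x_n)\ge\frac{\prod_{\{j,k\}\in\mathcal T}F_{jk}(x_j,x_k)}{\prod_{j:\,m_j\ge2}G_\alpha\Big(\big(\frac{m_j}{m_j-1}\big)^2x_j\Big)^{m_j-1}}.\tag{6.3}$$

**Remarks.** For an MTP$_2$-cdf, (6.1) and (6.3) hold without the dilation factors, and (6.3) is then a product-type bound of the kind introduced by Glaz and Johnson [4]. Theorem 5 needs no condition on the signs or sizes of the correlations.

The number $\tau(b)$ depends only on the components with a finite $b_j$. Conditioning on $X_1\le x_1$ alone, and writing $g_\alpha$ for the density of $G_\alpha$, we obtain for instance

$$F(x_1,\dots,x_n)\ge G_\alpha(x_1)\exp\Big(-\frac{2x_1g_\alpha(x_1)}{G_\alpha(x_1)}\Big)\prod_{j=2}^n P\{X_j\le x_j\mid X_1\le x_1\}.\tag{6.4}$$

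The correction factor is independent of $n$ and $R$, and only bivariate probabilities have to be computed.

**Proof.** Each $\sqrt{X_j}$ is a seminorm of the standard Gaussian vector $(Z_1,\dots,Z_{2\alpha})$. So $K(x)=\{X\le x\}$ is a symmetric convex set, with $\lambda K(x)=K(\lambda^2x)$ and $K(x)\cap K(y)=K(x\wedge y)$. Now (6.1) is (4.1), and (6.2) follows from theorem 3 and (4.4).

Part (b) follows by induction on $n$. For a single edge it is an equality. Otherwise we split the tree at a vertex $j$ with $m_j\ge2$ into $m_j$ subtrees, each containing $j$ as a leaf. The events belonging to these subtrees are all contained in $C=\{X_j\le x_j\}$. We apply (4.1) to them, and then the induction hypothesis to each subtree. □

## Appendix

### The sign of the function (3.9) in case (II)

Here $\eta+\kappa m-\omega=0$. Put $a=b/(1+b)\in[0,1)$ and $\sigma=1-1/\kappa=4/\eta\in(0,1)$. From $1/(1+r)\ge1-r$ for $r>-1$ we get

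$$\frac b{1+2h+b/\kappa}=\frac a{1+2h(1-a)-\sigma a}\ge a\big(1-2h(1-a)+\sigma a\big).$$

Consequently,

$$q(h,b)\ge\frac4\sigma h^2-4ah+\sigma a^2+2a^2h-ah^2=\frac{(2h-\sigma a)^2}\sigma+ah(2a-h).\tag{A1}$$

For $h\le2a$ both terms on the right are non-negative. For $h>2a$ the first term is at least $(2h-a)^2\ge h^2$, and the second is at least $-h^2$. Hence $q(h,b)\ge0$ for all $h,b\ge0$.
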